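\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Db}{\overline{\mathcal D}}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathcal T}
\newcommand{\rC}{\mathrm C}
\newcommand{\rL}{\mathrm L}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reach}[1]{\overset{#1}{\rightsquigarrow}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}\ }
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Controllability of ideal MHD flows past uncontrolled walls]{Global controllability of ideal incompressible magnetohydrodynamic flows past uncontrolled walls}
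\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ideal incompressible magnetohydrodynamics in two- and three-dimensional vessels that are controlled through smooth cross-sections. These need not meet every connected component of the boundary. For $\rC^{m,\alpha}$ data with $m\ge3$ and any control time, the target can be attained exactly outside an arbitrarily thin layer along the uncontrolled components, with a uniformly bounded error inside, if and only if the magnetic fluxes agree. No corrector enters the induction equation. For smooth data we determine the $\rC^\infty$ closure of the reachable set, in terms of the fluxes and of an explicit transport formula at the uncontrolled components. In the plane, if the initial magnetic field has no zero on these components, the description reduces to the fluxes and two Taylor series per component. The proofs combine the return method with a Lie algebra argument that uses the curvature of the walls.
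\end{abstract}
\maketitle

\section*{Introduction}
Coron's return method controls a perfect fluid by carrying every particle through the control region. A particle on an impermeable component of the boundary never leaves it. Accordingly, the exact controllability theorems for the Euler equations in \cite{Coron,Glass00} require the controls to meet each component. The results for ideal incompressible magnetohydrodynamics (MHD), which begin with the study of a planar duct by Rissel and Wang \cite{RW}, rest on the same mechanism. It breaks down as soon as one obstacle is placed in the duct. This article describes what can be controlled when whole components of the boundary are out of reach.

Let $d\in\{2,3\}$, and let $\Omega\subset\D\subset\R^d$ be bounded connected open sets, with $\partial\D$ of class $\rC^\infty$. The fluid occupies $\Omega$. The controlled part of $\Gamma:=\partial\Omega$ is $\Gamma_0:=\Gamma\cap\D$. We assume that $\overline\Gamma_0$ is a nonempty compact smooth hypersurface, that it meets $\partial\D$ transversally and exactly along its own boundary (which may be empty), and that $\Omega$ lies on only one side of it. Thus $\Gamma_0$ consists of cross-sections of $\D$, which may be arbitrarily small, or of closed hypersurfaces. The \emph{uncontrolled walls} are
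\[
\Sigma:=\text{the union of the connected components of $\Gamma$ that do not meet $\Gamma_0$}.
\]
The duct $(0,L)\times(0,W)$ of \cite{RW}, controlled at both ends, is an example with $\Sigma=\emptyset$. If smooth obstacles are removed from it, then $\Sigma$ is their boundary.

The velocity $u$, the magnetic field $B$ (with the permeability scaled to one) and the total pressure $p$ obey
\begin{equation}\label{MHD}
\begin{cases}
\partial_tu+(u\cdot\nabla)u-(B\cdot\nabla)B+\nabla p=0&\text{in }\Omega\times(0,T),\\
\partial_tB+(u\cdot\nabla)B-(B\cdot\nabla)u=0&\text{in }\Omega\times(0,T),\\
\dv u=\dv B=0&\text{in }\Omega\times(0,T),\\
u\cdot n=B\cdot n=0&\text{on }(\Gamma\setminus\Gamma_0)\times(0,T),\\
(u,B)(\cdot,0)=(u_0,B_0)&\text{in }\Omega,
\end{cases}
\end{equation}
where $n$ is the outward unit normal. Nothing is imposed on $\Gamma_0$: the controls are the traces of a solution there.

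Write $(a\wedge b)_{ij}:=a_ib_j-b_ia_j$, and $(\dv A)_i:=\sum_j\partial_jA_{ij}$ for a matrix field $A$. The induction equation reads $\partial_tB=\dv(u\wedge B)$, and $(u\wedge B)n=0$ on $\Gamma\setminus\Gamma_0$. An integration by parts shows that no control can change the \emph{fluxes}
\begin{equation}\label{flux}
\int_\Omega B\cdot h\,dx,\qquad h\in\rC^\infty(\overline\Omega;\R^d),\quad\curl h=0,\quad h=0\text{ near }\overline\Gamma_0 .
\end{equation}
They depend only on the relative cohomology class of $h$, so finitely many of them determine the others. In the empty duct there is just one, $\int_0^WB_1\,dx_2$.

For the empty duct it is proved in \cite{RW} that any two states of class $\rC^{m,\alpha}$, $m\ge3$, can be joined in any time if the gradient $\nabla q$ of a harmonic function is added to the induction equation. We keep this regularity and the arbitrary time, work without $\nabla q$, and allow $\Sigma\neq\emptyset$. We show that the fluxes are the only obstruction away from $\Sigma$. For smooth data, we also find all obstructions to approximate controllability in $\rC^\infty$ up to $\Sigma$.

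\section{Main results and outline of the work}
Fix $\alpha\in(0,1)$. For an integer $m\geq1$, let $\rC^{m,\alpha}_{\sigma,\Gamma_0}$ be the space of divergence-free fields in $\rC^{m,\alpha}(\overline\Omega;\R^d)$ that are tangent to $\Gamma\setminus\Gamma_0$. The space $\rC^\infty_{\sigma,\Gamma_0}$ is defined likewise. The distance to the empty set is $+\infty$.

\begin{thrm}\label{thmA}
Let $m\ge3$ and $T>0$. For $u_0,B_0,u_T,B_T\in\rC^{m,\alpha}_{\sigma,\Gamma_0}$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] $B_0$ and $B_T$ have the same fluxes \eqref{flux}.
\item[(ii)] There is $C>0$ such that, for every $\delta>0$, the system \eqref{MHD} has a solution
\[
u,B\in\rC^0([0,T];\rC^{m-1,\alpha}(\overline\Omega))\cap\rL^\infty(0,T;\rC^{m,\alpha}(\overline\Omega)),
\]
with $p\in\rL^\infty(0,T;\rC^{m,\alpha}(\overline\Omega))$, that satisfies $\sup_\Omega|(u,B)(\cdot,T)|\le C$ and
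\[
(u,B)(x,T)=(u_T,B_T)(x)\quad\text{whenever }\operatorname{dist}(x,\Sigma)\ge\delta .
\]
\end{enumerate}
For $m\in\{1,2\}$ the equivalence holds if $\Sigma=\emptyset$, or if $T$ is small enough depending on the data.
\end{thrm}

The next theorem describes what happens at $\Sigma$. For a diffeomorphism $\Phi$ with Jacobian matrix $\nabla\Phi$, denote the push-forwards of $z$ as a vector field and as a $1$-form by
\[
\Phi_*z:=(\nabla\Phi\,z)\circ\Phi^{-1},\qquad\Phi_\flat z:=((\nabla\Phi)^{-\top}z)\circ\Phi^{-1}.
\]
A \emph{wall motion} is the flow $(\Phi_t)_{t\in[0,T]}$ of a divergence-free field in $\rC^\infty(\overline\Omega\times[0,T];\R^d)$ that is tangent to $\Sigma$ and vanishes near $\Gamma\setminus\Sigma$. Given $u_0,B_0\in\rC^\infty_{\sigma,\Gamma_0}$, we associate with it the fields
\begin{equation}\label{kin}
\beta(t):=(\Phi_t)_*B_0,\qquad
w(t):=(\Phi_t)_\flat\Big(u_0+\int_0^t(\Phi_\tau^{-1})_\flat\big[(\beta\cdot\nabla)\beta\big](\tau)\,d\tau\Big).
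\end{equation}
Let $\mathcal K_T$ be the set of all $(u_T,B_T)\in(\rC^\infty_{\sigma,\Gamma_0})^2$ such that $B_T$ has the fluxes of $B_0$ and, for some wall motion,
\[
B_T=\beta(T)\quad\text{and}\quad u_T-w(T)\text{ is a gradient}\qquad\text{in a neighbourhood of }\Sigma .
\]
Let $\mathcal R_T$ be the set of final states of the solutions of \eqref{MHD} that are smooth on $\overline\Omega\times[0,T]$. Closures are taken in $\rC^\infty(\overline\Omega)$.

\begin{thrm}\label{thmB}
For all $T>0$ and $u_0,B_0\in\rC^\infty_{\sigma,\Gamma_0}$ one has $\mathcal R_T\subset\mathcal K_T\subset\overline{\mathcal R_T}$.
\end{thrm}

So the transporting flow in \eqref{kin} may be chosen freely, although no control touches $\Sigma$. In the plane this leads to explicit invariants. Let $d=2$, let $u,B\in\rC^\infty_{\sigma,\Gamma_0}$, and suppose that $B$ has no zero on $\Sigma$. Near a component $\Sigma_i$ of $\Sigma$ the field lines of $B$ are closed curves $\gamma_a$, which we label by the area $a\ge0$ between $\gamma_a$ and $\Sigma_i$. Orient them so that $a$ increases to the right, and define the period and the circulation
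\[
\mathsf t_i(a):=\oint_{\gamma_a}\frac{B\cdot dx}{|B|^2},\qquad\mathsf c_i(a):=\oint_{\gamma_a}u\cdot dx .
\]

\begin{thrm}\label{thmC}
Let $d=2$, $T>0$ and $u_0,B_0,u_T,B_T\in\rC^\infty_{\sigma,\Gamma_0}$, where $B_0$ has no zero on $\Sigma$. Then $(u_T,B_T)\in\overline{\mathcal R_T}$ if and only if $B_T$ has the fluxes of $B_0$, $B_T$ has no zero on $\Sigma$, and the Taylor series at $a=0$ of all $\mathsf t_i$ and $\mathsf c_i$ are the same for both states.
\end{thrm}

In a planar perfect fluid, the vorticity on $\Sigma_i$ can only be rearranged. Under the hypotheses of Theorem~\ref{thmC} it can be brought close to any smooth profile that satisfies one scalar constraint.

\begin{rmrk}
If $\Sigma=\emptyset$, then (ii) is exact controllability. In the duct of \cite{RW}, the term $\nabla q$ can therefore be dropped precisely when the two fluxes are equal, and $m\ge1$ suffices. This special case answers, in H\"older spaces, the question raised at \cite[(1.6)]{KNV}.
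\end{rmrk}

\begin{rmrk}
Statement (ii) gives approximate controllability in $\rL^\ell(\Omega)$ for all $\ell<\infty$. If $\Sigma\ne\emptyset$, neither $\delta=0$ nor $\ell=\infty$ is possible for general data, because a magnetic field that vanishes on $\Sigma$ keeps doing so. We do not decide which elements of $\mathcal K_T$ are reached exactly up to $\Sigma$.
\end{rmrk}

\begin{rmrk}
The proofs also cover interior controls in the closed vessel $\D$. Let $\omega\subset\Db$ be any nonempty relatively open set, and let $\Sigma$ be the union of the components of $\partial\D$ that miss $\omega$. Add a force to the momentum equation and an exact field (see Section~\ref{sec:prep}) to the induction equation, both supported in $\omega$. Then the three theorems hold with $\Omega=\D$ and $\Gamma_0=\emptyset$; one only omits Lemma~\ref{lem:ext}. For instance, $\omega$ may be a small ball and $\Sigma=\partial\D$. Compare \cite[Problems 1.4 and 1.5]{Rissel}.
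\end{rmrk}

\subsection{Related literature and outline of the proofs}
Kukavica, Novack and Vicol \cite{KNV} noticed the conservation of the flux in the duct, and removed the corrector of \cite{RW} for states of zero flux. Rissel \cite{Rissel} treated simply and doubly connected planar domains, with controls that meet every boundary component. Kukavica and O\.za\'nski \cite{KO} considered two- and three-dimensional domains, for data that extend to a larger closed vessel. These three works expel the magnetic field from the domain. That strategy needs zero fluxes, and it cannot remove a field from $\Sigma$.

For the planar Euler equations, uncontrolled components were studied by Coron \cite{Coron}, who proved approximate controllability in $\rL^\ell$, $\ell<\infty$, with exact agreement away from the uncontrolled boundary. Glass \cite{Glass01} reached $\mathrm W^{1,\ell}$ under Kelvin's conditions, and $\mathrm W^{2,\ell}$ under a further compatibility condition. These results are the models for Theorems~\ref{thmA} and~\ref{thmB}.

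There are two main difficulties.
\begin{itemize}
\item In general the magnetic field cannot be removed, so the two Els\"asser fields travel at different speeds. Treating this as a perturbation of the return trajectory loses a derivative. We construct controls for a linearized system whose error operator is not known to be small, but has a small square.
\item The fluid on $\Sigma$ is never flushed, and there is no global existence theory for it. Even keeping a solution alive until time $T$ is therefore part of the problem. We show that iterated brackets of fast potential flows produce every incompressible motion near $\Sigma$, to any order.
\end{itemize}
Several tools are borrowed. The potential flows go back to \cite{Coron,Glass00}. Cutting the state into pieces that visit the control region in turn is done in \cite{CMS,Rissel,KO}. Enlarging the set of controls by fast switching follows Agrachev and Sarychev \cite{AS}. The Lie algebra of flows that can be realized in vanishing time is taken from the work of Beauchard and Pozzoli \cite{BP} on Schr\"odinger equations. That gradients generate all vector fields, which is the order zero part of Lemma~\ref{lem:lie}, is known; see \cite{BP,KMP}.

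Section~\ref{sec:prep} reformulates the problem in $\D$. In Section~\ref{sec:main} the theorems are deduced from a short-time exact result and a relaxation result. These are proved in Sections~\ref{sec:exact} and~\ref{sec:relax}.

\section{Preparations and notations}\label{sec:prep}
Put $\omega:=\Db\setminus\overline\Omega$. Then $\Sigma$ is the union of the components of $\partial\D$ that miss $\omega$. We write $\|\cdot\|_k$ for the norm of $\rC^{k,\alpha}(\Db)$. \emph{Tangent} means tangent to $\partial\D$, and $\mathfrak g$ is the space of smooth divergence-free tangent fields. A function is \emph{flat} on a set if it vanishes there with all its derivatives. Time-dependent functions are always piecewise continuous in time with values in $\rC^0(\Db)$.

\subsection{Projections and cutoffs}
Let $P$ be the Leray projector of $\D$, and $Q:=\Id-P$. Let $\mathcal H$ be the space of curl-free, divergence-free tangent fields, $\Pi$ the $\rL^2$-orthogonal projector onto it, and $P_0:=P-\Pi$. Fields in the range of $P_0$ are called \emph{exact}. If $A$ is an antisymmetric $\rC^1$ matrix field with $An=0$, then $\dv A$ is exact, by integration by parts. We use the following facts from Hodge--Morrey theory, valid for all $k\ge0$ and all H\"older exponents in $(0,1)$; see \cite[Chapters 6 and 7]{CDK}.
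\begin{itemize}
\item $\mathcal H$ is a finite-dimensional space of smooth fields, and $P$ is bounded on $\rC^{k,\alpha}(\Db)$.
\item There is a linear operator $\mathcal A$, independent of $k$, from exact fields to antisymmetric matrix fields, with
\[
\dv\mathcal Ab=b,\qquad(\mathcal Ab)n=0,\qquad\|\mathcal Ab\|_{k+1}\le C\|b\|_k .
\]
It is given by the stream function if $d=2$, and by the vector potential in Coulomb gauge if $d=3$.
\end{itemize}
Set $\PP(v,b):=(Pv,P_0b)$. Let $\V^k$ be the space of pairs $V=(v,b)$ of class $\rC^{k,\alpha}$ with $\PP V=V$, and $\V^\infty:=\bigcap_k\V^k$.

Near $\Sigma$ we use coordinates $(s,r)\in\Sigma\times[0,\delta_0]$, where $s$ is the nearest point of $\Sigma$. The distance is reparametrized on each normal line so that $dx=ds\,dr$. Then $\dv\partial_r=0$, and $\partial_r=-n$ on $\Sigma$. Split a field as $z=z^{\rm t}+z^r\partial_r$ with $z^{\rm t}(s,r)\in T_s\Sigma$, and put $\mathcal Iz:=\int_0^rz^{\rm t}\,dr'$. If $z$ is divergence-free and tangent to $\Sigma$, then $z^r=-\dv_\Sigma\mathcal Iz$.

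Let $\zeta_\delta:=\zeta(r/\delta)$ for $\delta\le\delta_0$, where $\zeta\in\rC_c^\infty([0,1))$ equals $1$ on $[0,1/2]$. For $z$ as above, the field
\begin{equation}\label{cut}
\mathcal C_\delta z:=\dv(\zeta_\delta\,\mathcal Iz\wedge\partial_r)=\zeta_\delta z+(\partial_r\zeta_\delta)\,\mathcal Iz
\end{equation}
is exact, is supported in $\{r<\delta\}$, and equals $z$ on $\{r\le\delta/2\}$. Define
\[
E_\delta(v,b):=\big(\mathcal C_\delta v,\ \dv(\zeta_\delta\mathcal Ab)\big).
\]
This operator is bounded on every $\V^k$. Since $|\mathcal Iv|+|(\mathcal Ab)\nabla r|\le Cr\|V\|_0$, we have
\begin{equation}\label{layer}
\sup|E_\delta V|\le C\|V\|_0\quad\text{with $C$ independent of $\delta$.}
\end{equation}
If $\Sigma=\emptyset$, then $\zeta_\delta$, $\mathcal C_\delta$ and $E_\delta$ are zero.

\subsection{Extension of the data and reformulation}
\begin{lmm}\label{lem:ext}
Let $m\ge1$. Every field in $\rC^{m,\alpha}_{\sigma,\Gamma_0}$ has a tangent extension in $\rC^{m,\alpha}(\Db)$ whose divergence is smooth and compactly supported in $\omega$. If $B_0$ and $B_T$ have the same fluxes, their extensions can be chosen so that $B_T-B_0$ is exact. Smooth data have smooth extensions of this kind.
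\end{lmm}
\begin{proof}
Identify a neighbourhood of $\overline\Gamma_0$ in $\Db$ with $\overline\Gamma_0\times(-1,1)$, so that $\overline\Omega$ is given there by $\varrho\le0$, where $\varrho$ is the last coordinate. For $z\in\rC^{m,\alpha}_{\sigma,\Gamma_0}$ the $(d-1)$-form $\sigma:=\iota_zdx$ is closed, and its pull-back to $\partial\D$ vanishes.

By solving a Neumann problem on $\Gamma_0$, write the pull-back of $\sigma$ to $\Gamma_0$ as $\bar\sigma+d\eta_0$. Here $\bar\sigma$ is a locally constant multiple of the area form, and $\eta_0$ has zero pull-back to the boundary of $\overline\Gamma_0$. Extend both forms independently of $\varrho$. Then $\sigma=\bar\sigma+d\eta$ with $\eta:=\eta_0+\int_0^\varrho\iota_{\partial_\varrho}\sigma$. Both $\eta$ and $d\eta$ are of class $\rC^{m,\alpha}$, and $\eta$ has zero pull-back to $\partial\D$.

Let $\varphi\in\rC_c^\infty(-\frac12,\frac12)$ equal $1$ near $0$, and let $R_j$ be the map $\varrho\mapsto-2^j\varrho$. By \cite{Seeley} there are numbers $c_j$ with $\sum_j|c_j|2^{jk}<\infty$ and $\sum_jc_j(-2^j)^k=1$ for all $k\ge0$. For $\varrho>0$ set
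\[
\sigma:=\varphi(\varrho)\bar\sigma+\sum_{j\ge0}c_jR_j^*\,d(\varphi\eta),
\]
and let $\sigma:=0$ on the rest of $\omega$. This defines a tangent extension of $z$ with the regularity of $z$. It is linear in $z$, and $d\sigma=d\varphi\wedge\bar\sigma$ for $\varrho>0$. The first claim follows.

Now let $z=B_T-B_0$. Taking in \eqref{flux} the gradients of functions that are locally constant near $\overline\Gamma_0$, we get $\bar\sigma=0$. So the extension of $z$ is divergence-free. Suppose that $h\in\mathcal H$ is orthogonal to all divergence-free $g\in\rC_c^\infty(\D\setminus\overline\Omega)$. By de Rham's theorem $h$ is a gradient on $\omega$, hence on the union of $\omega$ and the neighbourhood above. After subtracting a smooth gradient we obtain a curl-free $h'$ that vanishes on $\omega$ and near $\overline\Gamma_0$. Thus $\int_\D z\cdot h=\int_\Omega z\cdot h'=0$. As $\dim\mathcal H<\infty$, it follows that $\Pi z=\Pi g$ for one such $g$. Subtract $g$ from the extension of $B_T$.
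\end{proof}

From now on the data are extended in this way. The field $B':=(\Id-P_0)B_0$ is smooth. We fix $\bar B:=B'-\mathcal C_{\delta_0}B'$. It is smooth and tangent, it vanishes near $\Sigma$, its divergence is supported in $\omega$, and $B_0-\bar B$ is exact. For $V=(v,b)$, $B:=\bar B+b$ and a smooth tangent field $X$, set
\begin{align*}
\mathcal N(V)&:=\big(P[(B\cdot\nabla)B-(v\cdot\nabla)v],\ \dv(v\wedge B)\big),\\
\mathcal L_XV&:=\big(-P[(X\cdot\nabla)v+(\nabla X)^\top v],\ \dv(X\wedge b)\big).
\end{align*}
We consider the system
\begin{equation}\label{gen}
\partial_tV=\lambda\,\mathcal N(V)+\mathcal L_XV+F
\end{equation}
with a time-dependent \emph{input} $(\lambda,X,F)$, where $\lambda(t)\ge0$ and $\PP F=F$.

Let $\mathcal Y$ be the space of smooth tangent fields $Y$ such that $\dv Y$ and, for some smooth $\theta$, also $Y-\nabla\theta$ have compact support in $\omega$. It contains $Qu_0$, $Qu_T$ and the subspace
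\[
\mathcal Y_0:=\{Pf:f\in\rC_c^\infty(\omega\cap\D;\R^d)\}\subset\mathfrak g .
\]
A \emph{control} is a triple $(Y,f,g)$ in which $Y(t)$ lies in a finite-dimensional subspace of $\mathcal Y$, the fields $f(t)$ and $g(t)$ are supported in a compact subset of $\omega$, and $g(t)$ is exact. Its input is
\begin{equation}\label{real}
\big(1,\ Y,\ (Pf,\ g+\dv(Y\wedge\bar B))\big).
\end{equation}
If $V$ solves \eqref{gen} with this input and $Y$ is Lipschitz in time, then
\begin{equation}\label{back}
(u,B):=(Y+v,\ \bar B+b)\quad\text{solves the equations \eqref{MHD} in $\Omega$.}
\end{equation}
Indeed, in $\Omega$ both fields are divergence-free, $f=g=0$, $(\nabla Y)^\top v=(v\cdot\nabla)Y$, and $\partial_tY+(Y\cdot\nabla)Y=\nabla(\partial_t\theta+|Y|^2/2)$.

If $X(t)\in\mathfrak g$ has the flow $\Phi_t$, the solution of $\partial_tV=\mathcal L_XV$ is $(\Phi_t)_\#V(0)$, where
\[
\Phi_\#(v,b):=(P\Phi_\flat v,\ \Phi_*b).
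\]
Since $\Phi_\flat$ preserves gradients, $P\Phi_\flat P=P\Phi_\flat$, and $\Phi\mapsto\Phi_\#$ is a group action.

\subsection{Well-posedness and stability}
For tangent fields $X,Z$ put
\[
\TT_{X,Z}V:=\big((X\cdot\nabla)v-(Z\cdot\nabla)b,\ (X\cdot\nabla)b-(Z\cdot\nabla)v\big).
\]
Then \eqref{gen} takes the form
\begin{equation}\label{quasi}
\partial_tV+\PP\TT_{X+\lambda v,\,\lambda(\bar B+b)}V=\PP\big((M_X+\lambda M_*)V+\lambda G_*\big)+F,
\end{equation}
where $G_*:=((\bar B\cdot\nabla)\bar B,0)$ and the matrices $M_X,M_*$ are given by
\begin{align*}
M_XV&:=\big(-(\nabla X)^\top v,\ (b\cdot\nabla)X-b\dv X\big),\\
M_*V&:=\big((b\cdot\nabla)\bar B,\ v\dv\bar B-(v\cdot\nabla)\bar B\big).
\end{align*}
The next two lemmas are variants of the classical local theory \cite{BF,Secchi}.

\begin{lmm}\label{lem:lin}
Let $k\ge1$. Let tangent fields $X,Z$, a matrix field $M$ and a pair $G$ be bounded in $\rC^{k,\alpha}$ on $[0,T]$. For every $V(t_0)\in\V^k$ the system
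\[
\partial_tV+\PP\TT_{X,Z}V=\PP(MV+G)
\]
has a unique solution that is bounded in $\V^k$ on $[0,T]$. For $0\le j\le k$,
\[
\|V(t)\|_j\le C\Big(\|V(t_0)\|_j+\Big|\int_{t_0}^t\|G\|_j\,d\tau\Big|\Big),
\]
where $C$ depends on the coefficients only through a bound for $\int_0^T\|(X,Z,M)\|_k\,dt$.
\end{lmm}
\begin{proof}
Let $z$ be divergence-free and tangent. As $\dv(X\wedge z)$ is exact,
\begin{equation}\label{swap}
(\Id-P_0)\big((X\cdot\nabla)z\big)=(\Id-P_0)\big((z\cdot\nabla)X-z\dv X\big),
\end{equation}
and the same holds with $Q$ or $\Pi$ in place of $\Id-P_0$. Moreover $Q((X\cdot\nabla)z)=\nabla\pi$, where $\Delta\pi=\operatorname{tr}(\nabla X\nabla z)$ and $\partial_n\pi=-z\cdot(X\cdot\nabla)n$. With Schauder's estimates this gives, for $V\in\V^k$,
\begin{equation}\label{press}
\|(\Id-\PP)\TT_{X,Z}V\|_j\le C\big(\|(X,Z)\|_1\|V\|_j+\|(X,Z)\|_j\|V\|_1\big).
\end{equation}
On the Els\"asser variables $v\pm b$, the operator $\TT_{X,Z}$ acts as $(X\mp Z)\cdot\nabla$. Hence $\partial_tV+\TT_{X,Z}V=H$ is solved by characteristics, with the standard estimate
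\begin{multline}\label{transp}
\|V(t)\|_j\le C\|V(t_0)\|_j\\+C\Big|\int_{t_0}^t\big(\|H\|_j+\|(X,Z)\|_1\|V\|_j+\|(X,Z)\|_j\|V\|_1\big)d\tau\Big|.
\end{multline}
For $j=0$ the last terms in \eqref{press} and \eqref{transp} are absent. Picard iteration now solves
\[
\partial_tV+\TT_{X,Z}V=(\Id-\PP)\TT_{X,Z}\PP V+\PP(MV+G).
\]
The pair $V':=(\Id-\PP)V$ obeys $\partial_tV'+(\Id-\PP)\TT_{X,Z}V'=0$ and $V'(t_0)=0$, so it vanishes by the $\rL^2$ energy estimate. The bounds and uniqueness follow from Gr\"onwall's inequality.
\end{proof}

An input is \emph{regular} if it is bounded in every $\rC^k(\Db)$. Regular inputs $c_n$ converge \emph{weakly} to $c$ if these bounds are uniform in $n$ and $\int_0^tc_n\to\int_0^tc$ uniformly in $(x,t)$.

\begin{lmm}\label{lem:wp}
Consider \eqref{gen} with a regular input $c$ and with $V(0)\in\V^m$, $m\ge1$.
\begin{enumerate}
\item[(a)] There is a unique solution on an interval whose length depends only on bounds for $\|V(0)\|_1$ and for $c$. On this interval $\|V\|_m\le C(1+\|V(0)\|_m)$, where $C$ depends only on the same bounds and on $m$.
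\end{enumerate}
Assume now that $m\ge2$ and that $V$ exists on $[0,T]$.
\begin{enumerate}
\item[(b)] If $V'(0)\in\V^m$ and $\|V'(0)-V(0)\|_{m-1}<1/C$, the solution $V'$ with input $c$ exists on $[0,T]$, and $\|V'-V\|_{m-1}\le C\|V'(0)-V(0)\|_{m-1}$. Here $C$ depends only on $m$, $T$ and on bounds for $\lambda$, $\|X\|_m$ and $\|V\|_m$.
\item[(c)] If $c_n\to c$ weakly, the solutions with input $c_n$ and datum $V(0)$ exist on $[0,T]$ for large $n$. They converge to $V$ in $\|\cdot\|_{m-1}$, uniformly in time.
\end{enumerate}
\end{lmm}
\begin{proof}
(a) Freeze $(v,b)$ in the coefficients of $\TT$ in \eqref{quasi}. By Lemma~\ref{lem:lin}, on a short interval the resulting map preserves a ball for $\sup_t\|\cdot\|_m$ and contracts for $\sup_t\|\cdot\|_0$. This gives a unique local solution. By \eqref{press} and \eqref{transp},
\[
\|V(t)\|_j\le C\|V(0)\|_j+C\int_0^t(1+\|V\|_1)(1+\|V\|_j)\,d\tau .
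\]
Use this with $j=1$ and then with $j=m$.

(b) The difference $V'-V$ solves the system of Lemma~\ref{lem:lin} with $G=0$. Its transport coefficients are those of $V'$, and its matrix is built from $\nabla X$, $\nabla\bar B$ and $\nabla V$. As long as $\|V'-V\|_{m-1}\le1$, that lemma with $k=m-1$ gives the estimate. Conclude by continuity and (a).

(c) Let $\tau$ be the time given by (a) for data with $\|\cdot\|_1\le1+\sup_t\|V\|_1$. On $[0,\tau]$ the solutions are bounded in $\V^m$ and uniformly Lipschitz in time in $\V^{m-1}$. They are thus precompact in $\rC^0([0,\tau];\V^{m-1})$. The right side of \eqref{gen} is linear in the input, so we can pass to the limit in the integrated equation. By uniqueness the limit is $V$. Repeat this on $[\tau,2\tau]$, and so on.
\end{proof}

\subsection{The return method trajectory}
Let $h\in\rC^\infty(\partial\D)$. The conditions
\begin{equation}\label{formal}
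\theta_h=h,\qquad\partial_n\theta_h=0,\qquad\Delta\theta_h\text{ is flat}\qquad\text{on }\partial\D
\end{equation}
determine the normal derivatives of $\theta_h$ recursively, as linear differential expressions in $h$. By Borel's theorem some $\theta_h\in\rC^\infty(\Db)$ satisfies them.

For $f\in\rC_c^\infty(\omega\cap\D;\R^d)$ write $Pf=f-\nabla\pi_f$. Let $\mathcal G$ be the group generated by the flows $e^{\tau y}$ with $y\in\mathcal Y_0$. The next lemma is a version of the constructions in \cite{Coron,Glass00}.

\begin{lmm}\label{lem:ret}
\textup{(a)} Modulo constants, the traces $\pi_f|_{\partial\D}$ are dense in $\rC^\infty(\partial\D)$.

\textup{(b)} Every compact $K\subset\Db\setminus\Sigma$ is covered by finitely many relatively open sets $O_l$ such that $\Phi_l(\overline O_l)\subset\omega$ for some $\Phi_l\in\mathcal G$. Moreover, there is a finite sum $y=\sum_i\gamma_i(t)y_i(x)$, with $\gamma_i\in\rC_c^\infty(0,1)$, $y_i\in\mathcal Y_0$ and $y(\cdot,1-t)=-y(\cdot,t)$, whose flow $\Psi_t$ equals $\Phi_l$ on an open interval $J_l\subset(0,1)$ for each $l$. In particular $\Psi_1=\Id$.
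\end{lmm}
\begin{proof}
Let $\mathsf N$ denote the solution operator of the Neumann problem in $\D$ and also its kernel, so that $\pi_f=\mathsf N\dv f$. Let $\mu$ be either a distribution on $\partial\D$ that annihilates constants, or a functional $\pi\mapsto\xi\cdot\nabla\pi(x)$ with $x\in\D$. Suppose that $\langle\mu,\pi_f\rangle=0$ for all $f$ supported in some closed ball in $(\omega\cap\D)\setminus\supp\mu$. The function $x'\mapsto\langle\mu,\mathsf N(\cdot,x')\rangle$ is harmonic in the connected set $\D\setminus\supp\mu$. Its gradient vanishes in the ball, so it is constant.

In the second case, the singularity of $\mathsf N$ forces $\xi=0$. In the first case, $\langle\mu,\mathsf N\varphi\rangle=0$ for all $\varphi\in\rC_c^\infty(\D)$ of mean zero. By approximation this holds for all smooth $\varphi$ of mean zero that are flat on $\partial\D$. The choice $\varphi=\Delta\theta_h$ gives $\mu=0$, and (a) follows from the Hahn--Banach theorem.

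We have also shown that $\{y(x):y\in\mathcal Y_0\}$ is $\R^d$ for $x\in\D$, and is $T_x\partial\D$ for $x\in\partial\D$. By the inverse function theorem, each orbit of $\mathcal G$ is open in $\D$ or in $\partial\D$. The orbits are therefore $\D$ and the components of $\partial\D$. Those not contained in $\Sigma$ meet $\omega$, and compactness gives the sets $O_l$. During $(0,1/2)$ let $y$ run through the flows that compose $\Phi_1$, $\Phi_2\Phi_1^{-1}$, and so on, with pauses in between. Then extend $y$ oddly.
\end{proof}

\section{Proofs of the main results}\label{sec:main}
The theorems rest on two propositions, whose proofs are postponed. The first gives exact control outside the layer in a short time.

\begin{prpstn}\label{prop:exact}
Let $m\ge1$, $K_0>0$, $\delta\in(0,\delta_0]$ and $\bar Y\in\mathcal Y$. There are $\eps_0,C>0$ with the following property. If $0<\eps<\eps_0$ and $V_0,V_1\in\V^m$ have norms at most $K_0$, then there is a control on $[0,\eps]$ with a solution $V$, bounded in $\V^m$, such that
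\[
V(0)=V_0,\qquad V(\eps)=V_1-E_\delta e,\qquad\|e-(V_1-V_0)\|_{m-1}\le C\eps
\]
for some $e\in\V^m$. The field $Y$ is smooth and equals $\bar Y$ near both ends of the interval, and $f,g$ are bounded in $\rC^{m,\alpha}$.
\end{prpstn}

The second shows that controls can imitate a much larger class of inputs. Put
\[
\mathcal S:=\{(v,b)\in\V^\infty:\text{near $\Sigma$, $v$ is a gradient and $b=0$}\}.
\]
A control is \emph{simple} if it is smooth in space and piecewise constant in time, with $Y(t)\in\mathcal Y_0$.

\begin{prpstn}\label{prop:relax}
Let $m\ge2$. Let $V$ solve \eqref{gen} in $\V^m$ on $[0,T]$, for an input $(1,X,F)$ that is smooth in $(x,t)$ and satisfies $X(t)\in\mathfrak g$ and $F(t)\in\mathcal S$. Let $F_*\in\mathcal S$ and $\eta>0$. Then some simple control, of duration in $(T-\eta,T+\eta)$, steers $V(0)$ to a state $V'$ with $\|V'-V(T)-F_*\|_{m-1}<\eta$.
\end{prpstn}

The enlarged system has explicit global solutions.

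\begin{lmm}\label{lem:kin}
Let $(v_0,b_0)\in\V^\infty$, and let $\Phi_t$ be the flow of a smooth field $X(t)\in\mathfrak g$. Then
\[
b(t):=(\Phi_t)_*b_0,\qquad v(t):=P(\Phi_t)_\flat\Big(v_0+\int_0^t(\Phi_\tau^{-1})_\flat[(b\cdot\nabla)b](\tau)\,d\tau\Big)
\]
define a solution of \eqref{gen} with a smooth input $(1,X-v,F)$, where $F(t)\in\mathcal S$.
\end{lmm}
\begin{proof}
By Duhamel's formula, $\partial_tV=\mathcal L_XV+(P(b\cdot\nabla)b,0)$. Since $(\nabla v)^\top v$ is a gradient, $\mathcal N(V)=\mathcal L_vV+(P(B\cdot\nabla)B,\dv(v\wedge\bar B))$. So we can take
\[
F:=\big(P[(b\cdot\nabla)b-(B\cdot\nabla)B],\ -\dv(v\wedge\bar B)\big).
\]
It lies in $\mathcal S$ because $\bar B$ vanishes near $\Sigma$.
\end{proof}

Given data with equal fluxes, we write
\[
V_0:=(Pu_0,B_0-\bar B),\qquad V_T:=(Pu_T,B_T-\bar B).
\]
A control on $[0,T]$ is \emph{adapted} if it is smooth in $(x,t)$, with $Y=Qu_0$ near $t=0$ and $Y=Qu_T$ near $t=T$. By mollifying in time and changing $Y$ on two short intervals, one sees that the input of any simple control on $[0,T]$ is a weak limit of inputs of adapted controls.

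\begin{proof}[Proof of Theorem~\ref{thmA}]
Under (ii) the final states converge to the target in $\rL^1$ as $\delta\to0$. The fluxes are conserved, so (i) follows. Now assume (i), and let $m\ge3$.

\step{1}\emph{A solution on $[0,T]$.} By extending, mollifying and applying $\PP$, choose $V_0^n=(v_0^n,b_0^n)\in\V^\infty$ that are bounded in $\|\cdot\|_3$ and tend to $V_0$ in $\|\cdot\|_1$. By Lemma~\ref{lem:kin} with $X=0$,
\[
V^n(t)=(v^n,b^n)(t):=\big(v_0^n+tP(b_0^n\cdot\nabla)b_0^n,\ b_0^n\big)
\]
solves \eqref{gen} with an input $(1,-v^n,F^n)$, where $F^n(t)\in\mathcal S$. On $[0,T+1]$ these solutions are bounded in $\|\cdot\|_2$ uniformly in $n$. Hence the constant of Lemma~\ref{lem:wp}(b), applied with $m=2$, does not depend on $n$. For a large $n$, the solution with this input and with datum $V_0$ therefore exists on $[0,T+1]$. It is bounded in $\V^m$ by Lemma~\ref{lem:wp}(a).

Proposition~\ref{prop:relax} now gives a simple control whose solution from $V_0$ exists on $[0,T]$. By Lemma~\ref{lem:wp}(c) there is an adapted control with the same property. Call its solution $V$, and let $K_0$ bound $\sup_t\|V\|_m$ and $\|V_T\|_m$. None of this depends on $\delta$.

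\step{2}\emph{The final correction.} Apply Proposition~\ref{prop:exact} with $\bar Y=Qu_T$ to the states $V(T-\eps)$ and $V_T$, and use the resulting solution on $[T-\eps,T]$. For small $\eps$ the glued field $Y$ is smooth in time, and $\|e\|_0\le CK_0+1$ with $C$ independent of $\delta$. By \eqref{back} we obtain a solution of \eqref{MHD} with final state $(u_T,B_T)-E_\delta e$. The error is supported in $\{r<\delta\}$, where $r$ is comparable to the distance to $\Sigma$. It is bounded uniformly in $\delta$ by \eqref{layer}. The regularity in time and that of $p$ follow from the equations.

\step{3}\emph{The cases $m=1,2$.} Only Step 1 used $m\ge3$. For small $T$ it can be replaced by Lemma~\ref{lem:wp}(a), with $f=g=0$ and $Y(t)$ on the segment from $Qu_0$ to $Qu_T$. If $\Sigma=\emptyset$, first use Proposition~\ref{prop:exact} with $\bar Y=Qu_0$ to steer $V_0$ to the smooth state $0$, and start Step 1 from there.
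\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
Let $(u,B,p)$ be a smooth solution. The field $\mathcal C_{\delta_0}u$ generates a wall motion, which agrees with the flow of $u$ near $\Sigma$. There the induction equation gives $B=\beta$. The momentum equation reads
\[
\partial_tu+(u\cdot\nabla)u+(\nabla u)^\top u=(B\cdot\nabla)B+\nabla(|u|^2/2-p),
\]
so $u-w$ is a gradient near $\Sigma$. Hence $\mathcal R_T\subset\mathcal K_T$.

Conversely, let $(u_T,B_T)\in\mathcal K_T$. Extend the generator of its wall motion by zero to $\Db$, and let $V$ be the solution from Lemma~\ref{lem:kin} with datum $V_0$. Near $\Sigma$ we have $b=\beta$, and $v-w$ is a gradient. Thus $F_*:=V_T-V(T)\in\mathcal S$.

Apply Proposition~\ref{prop:relax} on $[0,T-2/n]$, with $m=n$ and $\eta=1/n$. This gives simple controls of durations $T_n<T$, with $T_n\to T$, whose final states tend to $V_T$ in $\rC^\infty$. Continue them by zero on $[T_n,T]$. By Lemma~\ref{lem:wp}(a), for large $n$ the solutions exist there, with time derivatives that are uniformly bounded in every $\rC^k$. So the states at time $T$ still tend to $V_T$. By Lemma~\ref{lem:wp}(c) we may replace these controls by adapted ones. Their solutions are smooth in $(x,t)$, and \eqref{back} shows that $(u_T,B_T)\in\overline{\mathcal R_T}$.
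\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmC}]
By Theorem~\ref{thmB} we have to identify $\overline{\mathcal K_T}$.

\step{1}\emph{Necessity.} A wall motion maps the field lines of $B_0$ near $\Sigma$ to those of $\beta$, and it preserves their labels and periods. Along a field line, $(\beta\cdot\nabla)\beta\cdot dx=d|\beta|^2/2$. Hence the circulations are preserved as well, and all states in $\mathcal K_T$ have the same germs $\mathsf t_i,\mathsf c_i$ as $(u_0,B_0)$. For a limit of such states, Fatou's lemma gives $\int_\Sigma|B_T|^{-1}ds<\infty$, which excludes zeros of $B_T$ on $\Sigma$. In the absence of zeros, the Taylor coefficients of $\mathsf t_i$ and $\mathsf c_i$ depend continuously on the state, and so do the fluxes.

\step{2}\emph{End points of wall motions.} These form a group $\mathcal W$. We claim that every germ $\Xi=(\Xi^1,\Xi^2)$ along $\Sigma$ of a diffeomorphism that preserves area, orientation and each $\Sigma_i$ is the germ of an element of $\mathcal W$. Indeed, the maps
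\[
(s,r)\mapsto\big(\Xi^1(s,\tau r),\ \tau^{-1}\Xi^2(s,\tau r)\big),\qquad\tau\in(0,1],
\]
preserve area and extend smoothly to $\tau=0$. There they take the form $(\phi(s),r/\phi'(s))$, where $\phi$ is isotopic to the identity. So $\Xi$ is joined to the identity through area-preserving germs. Apply $\mathcal C_\delta$ to the generator of this path.

\step{3}\emph{Matching the magnetic field.} Assume the conditions of the theorem. Near $\Sigma_i$ take action-angle coordinates $(a,\vartheta)$ of $B_0$, with $\vartheta\in\R/\mathbb Z$:
\[
dx=da\wedge d\vartheta,\qquad B_0=\nu(a)\partial_\vartheta,\qquad\nu=1/\mathsf t_i .
\]
By Step 2, some $\Psi\in\mathcal W$ carries these coordinates to action-angle coordinates of $B_T$. Then $B_T-\Psi_*B_0$ is flat on $\Sigma$.

For $\Phi\in\mathcal W$ consider wall motions that run along a fixed path to $\Phi$, rest there, and then run along a fixed path to $\Psi$. As the two travel times tend to zero, $w(T)$ converges in $\rC^\infty$ to
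\[
w_\Phi:=\Psi_\flat\big(u_0+T(\Phi^{-1})_\flat[(\beta\cdot\nabla)\beta]\big),\qquad\beta:=\Phi_*B_0 .
\]
Since $\curl((\beta\cdot\nabla)\beta)=\beta\cdot\nabla\curl\beta$, we have, with $j_\Phi:=(\curl\beta)\circ\Phi$,
\[
\varsigma_\Phi:=\big(\curl(u_T-w_\Phi)\big)\circ\Psi=(\curl u_T)\circ\Psi-\curl u_0-T\nu\,\partial_\vartheta j_\Phi .
\]
By Stokes' theorem, the $\vartheta$-mean of the vorticity on $\gamma_a$ is $\mathsf c_i'(a)$. So the $\vartheta$-mean of $\varsigma_\Phi$ is flat at $a=0$, for every $\Phi$.

\step{4}\emph{Matching the vorticity.} We show by induction that for every $l\ge0$ some $\Phi$ has $\varsigma_\Phi=O(a^l)$. Let $\varsigma_\Phi=a^lh(\vartheta)+O(a^{l+1})$; then $h$ has mean zero. For a periodic function $f$, let $\Xi\in\mathcal W$ agree near $\Sigma_i$ with the time-one flow of the divergence-free field
\[
-a^{l+2}f'(\vartheta)\partial_a+(l+2)a^{l+1}f(\vartheta)\partial_\vartheta .
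\]
Then $\Xi=\Id+O(a^{l+1})$ and $a\circ\Xi^{-1}=a+a^{l+2}f'+O(a^{l+3})$. Let $\psi(a)$, with $\psi'=\nu$, be the stream function of $B_0$. We have $j_\Phi=\Delta_\Phi\psi$, where $\Delta_\Phi$ is the Laplacian of the metric pulled back by $\Phi$. Let $\mathsf g(\vartheta)>0$ be the coefficient of $\partial_a^2$ in $\Delta_\Phi$ at $a=0$. Then
\[
j_{\Phi\circ\Xi}=\big(\Delta_\Phi(\psi\circ\Xi^{-1})\big)\circ\Xi=j_\Phi+(l+2)(l+1)\nu(0)\,\mathsf gf'a^l+O(a^{l+1}).
\]
As $h$ has mean zero, the equation $T(l+2)(l+1)\nu(0)^2(\mathsf gf')'=h$ has a periodic solution. With this choice on each component, $\varsigma_{\Phi\circ\Xi}=O(a^{l+1})$.

\step{5}\emph{Conclusion.} Fix $k$, and take $\Phi$ from Step 4 with $l=k+2$. The field $u_T-w_\Phi$ has zero circulation on each $\Sigma_i$, and its curl is $O(r^l)$. Integrating in $r$, we write it near $\Sigma$ as a gradient plus a smooth field $z=O(r^{l+1})$. For the wall motions of Step 3 and small $\delta$, the restriction to $\Omega$ of
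\[
\Big(u_T-P(\zeta_\delta z)+P\big(\zeta_{\delta_0}(w(T)-w_\Phi)\big),\ \ B_T-\mathcal C_\delta(B_T-\Psi_*B_0)\Big)
\]
belongs to $\mathcal K_T$; the fluxes are unchanged by \eqref{cut}. It tends to $(u_T,B_T)$ in $\rC^k$ as $\delta$ and the travel times tend to zero.
\end{proof}

\section{Proof of the short-time exact result}\label{sec:exact}
This section proves Proposition~\ref{prop:exact} by Schauder's fixed point theorem.

\subsection{Definition of a fixed point space}
Take $y,\Psi_t,O_l,\Phi_l,J_l$ from Lemma~\ref{lem:ret} for $K:=\Db\setminus\{r<\delta/2\}$. We look for a control of the form $(\bar Y+\eps^{-1}y,\eps^{-1}f,\eps^{-1}g)(\cdot,t/\eps)$, and we rescale time to $[0,1]$. For a radius $K_1$ to be chosen, let
\[
\mathcal X:=\{\hat V\in\rC^0(\Db\times[0,1]):\hat V(t)\in\V^m\text{ and }\|\hat V(t)\|_m\le K_1\text{ for all }t\}.
\]
This set is convex and closed for the uniform norm. For $\hat V=(\hat v,\hat b)\in\mathcal X$ consider
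\begin{equation}\label{frozen}
\partial_tV+\PP\TT_{X,Z}V=\PP\big(MV+G+(f,g)\big),
\end{equation}
where
\begin{align*}
X&:=y+\eps(\bar Y+\hat v),&Z&:=\eps(\bar B+\hat b),\\
M&:=M_y+\eps(M_{\bar Y}+M_*),&G&:=\eps G_*+\big(0,\dv((y+\eps\bar Y)\wedge\bar B)\big).
\end{align*}
By \eqref{real} and \eqref{quasi}, this is the rescaled controlled system when $\hat V=V$.

We assume $\kappa:=\eps(1+K_1)\le1$. In this section, constants may depend on $m,K_0,\delta,\bar Y$, but not on $\eps$, $K_1$ or $\hat V$.

\subsection{Construction of a fixed point map}
\step{1}\emph{The free evolution.} Let $\mathcal U(t,\tau)$ be the propagator of \eqref{frozen} without $G,f,g$, and let $\mathcal U_0(t,\tau)=(\Psi_t\Psi_\tau^{-1})_\#$ be its value for $\eps=0$. For $V\in\V^m$, Lemma~\ref{lem:lin} and Duhamel's formula for $\mathcal U_0$ give
\begin{equation}\label{prop}
\|\mathcal UV\|_j\le C\|V\|_j\quad(j=m-1,m),\qquad\|(\mathcal U-\mathcal U_0)V\|_{m-1}\le C\kappa\|V\|_m .
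\end{equation}
Let $V^{\rm f}$ solve \eqref{frozen} with $f=g=0$ and datum $V_0$. For $\eps=0$ all terms except $\partial_tV$ are linear in $y$, which is odd about $t=1/2$. The solution is then even about $t=1/2$ and returns to $V_0$. Comparing with it as in \eqref{prop}, we get
\begin{equation}\label{free}
\sup_t\|V^{\rm f}\|_m\le C,\qquad\|V^{\rm f}(1)-V_0\|_{m-1}\le C\kappa .
\end{equation}

\step{2}\emph{Decomposition.} Choose smooth $\chi_l$, compactly supported in $O_l$, with $\sum_l\chi_l=1$ on $K$. For $e=(e^v,e^b)\in\V^m$ define
\[
p_l=(p_l^v,p_l^b):=\Big(\chi_l(e^v-\mathcal C_\delta e^v),\ \dv\big(\chi_l(1-\zeta_\delta)\mathcal Ae^b\big)\Big),\qquad e_l:=\PP p_l .
\]
Then $\sum_le_l=e-E_\delta e$, and $\|p_l\|_j\le C\|e\|_j$ for $j=m-1,m$. The pair $p_l':=((\Phi_l)_\flat p_l^v,(\Phi_l)_*p_l^b)$ is supported in $\Phi_l(O_l)$, and its second entry is exact. Moreover $\PP p_l'=\mathcal U_0(t,1)e_l$ for $t\in J_l$.

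\step{3}\emph{The control.} Let $\chi$ be smooth, compactly supported in $\omega$, and equal to $1$ on every $\Phi_l(\overline O_l)$. Put $L(v,b):=(\chi v,\dv(\chi\mathcal Ab))$. Take $\vartheta_l\in\rC_c^\infty(J_l)$ with integral one, and set
\begin{equation}\label{control}
(f,g)(t):=\sum_l\vartheta_l(t)\big(p_l'+LD_l(t)\big),\qquad D_l(t):=(\mathcal U-\mathcal U_0)(t,1)e_l .
\end{equation}
Both $f$ and $g$ are supported in $\supp\chi$, the field $g$ is exact, and $\|(f,g)\|_m\le C\|e\|_m$. We have
\[
\PP(f,g)=\sum_l\vartheta_l\big(\mathcal U(t,1)e_l-\PP(\Id-L)D_l\big).
\]
By Duhamel's formula, the solution of \eqref{frozen} with this control and with datum $V_0$ ends at
\begin{equation}\label{end}
V(1)=V^{\rm f}(1)+e-E_\delta e+Re,
\end{equation}
where $Re:=-\sum_l\int_0^1\vartheta_l(t)\,\mathcal U(1,t)\PP(\Id-L)D_l(t)\,dt$. The following estimates are proved in Section~\ref{sec:rem}.

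\begin{lmm}\label{lem:rem}
For $e\in\V^m$,
\[
\|Re\|_{m-1}\le C\kappa\|e\|_m,\qquad\|Re\|_m\le C\|e\|_{m-1}+C\kappa\|e\|_m .
\]
\end{lmm}

\step{4}\emph{Inversion.} By the lemma, $R$ is bounded on $\V^m$ and
\[
\|R^2e\|_m\le C\|Re\|_{m-1}+C\kappa\|Re\|_m\le C\kappa\|e\|_m .
\]
So there is $\kappa_0\in(0,1]$ such that $(\Id+R)^{-1}=(\Id-R)(\Id-R^2)^{-1}$ exists and is uniformly bounded for $\kappa\le\kappa_0$. Choose
\[
e:=(\Id+R)^{-1}\big(V_1-V^{\rm f}(1)\big),
\]
and let $\mathcal F(\hat V):=V$ be the corresponding solution. By \eqref{end}, this $e$ is the only element of $\V^m$ for which
\begin{equation}\label{target}
V(1)=V_1-E_\delta e .
\end{equation}
By \eqref{free} we have $\|e\|_m\le C$ and $\sup_t\|V\|_m\le C_*$, with $C_*$ independent of $K_1$. Furthermore,
\begin{equation}\label{eclose}
\|e-(V_1-V_0)\|_{m-1}\le\|V_0-V^{\rm f}(1)\|_{m-1}+\|Re\|_{m-1}\le C\kappa .
\end{equation}

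\subsection{Existence of a fixed point}
Set $K_1:=C_*$ and $\eps_0:=\kappa_0/(1+K_1)$. Then $\mathcal F$ maps $\mathcal X$ into itself. By \eqref{frozen}, its image is uniformly Lipschitz in time with values in $\V^{m-1}$, hence precompact in $\mathcal X$.

To prove continuity, let $\hat V_n\to\hat V$ uniformly. The associated elements $e$, $\mathcal U(\cdot,1)e_l$ and $V$ are bounded in $\V^m$, and the last two are uniformly Lipschitz in time in $\V^{m-1}$. Along a subsequence they converge in $\rC^{m,\alpha/2}$, uniformly in time. The operators $\PP$, $\mathcal A$ and $\mathcal C_\delta$ are also continuous for this exponent. The limits therefore satisfy the linear equations for $\hat V$, together with \eqref{control} and \eqref{target}. By the uniqueness in Step 4, $\mathcal F(\hat V_n)\to\mathcal F(\hat V)$.

Schauder's theorem gives a fixed point. By \eqref{target} and \eqref{eclose}, it has the properties stated in Proposition~\ref{prop:exact}.\qed

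\subsection{Proof of Lemma~\ref{lem:rem}}\label{sec:rem}
By \eqref{prop}, $\|D_l\|_{m-1}\le C\kappa\|e\|_m$, which gives the first estimate. Next,
\[
(\Id-L)(v,b)=(1-\chi)(v,b)-\big(0,(\mathcal Ab)\nabla\chi\big),
\]
so $\|(\Id-L)D_l\|_m\le\|(1-\chi)D_l\|_m+C\|D_l\|_{m-1}$. It thus suffices to show that $V(t):=\mathcal U(t,1)e_l$ satisfies
\begin{equation}\label{local}
\|(1-\chi)V(t)\|_m\le C\|e\|_{m-1}+C\kappa\|e\|_m\qquad(t\in J_l),
\end{equation}
since the case $\eps=0$ of this estimate covers $\mathcal U_0$.

We first claim that, for a smooth function $\rho$ and a pair $H$ of class $\rC^{m,\alpha}$,
\begin{equation}\label{comm}
\|\rho\,\PP H-\PP(\rho H)\|_m\le C(\rho)\|H\|_{m-1}.
\end{equation}
As $\Pi$ is smoothing, only $Q$ has to be considered. Let $Qz=\nabla\pi$ and $Q(\rho z)=\nabla\pi'$, with $\pi$ of mean zero. Then $\|\pi\|_m\le C\|z\|_{m-1}$ and
\[
\Delta(\rho\pi-\pi')=2\nabla\rho\cdot\nabla\pi+\pi\Delta\rho-z\cdot\nabla\rho,\qquad\partial_n(\rho\pi-\pi')=\pi\,\partial_n\rho .
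\]
Since $\rho Qz-Q(\rho z)=\nabla(\rho\pi-\pi')-\pi\nabla\rho$, Schauder's estimate gives \eqref{comm}.

Let $\rho_l$ be smooth, equal to $0$ on $\supp\chi_l$ and to $1$ outside $O_l$. Put $\rho(t):=\rho_l\circ\Psi_t^{-1}$, so that $\partial_t\rho+y\cdot\nabla\rho=0$. By \eqref{swap} and \eqref{press},
\[
\partial_tV+\TT_{X,Z}V=\mathcal ZV+H_1,\qquad\|H_1\|_m\le C\kappa\|V\|_m,
\]
where
\[
\mathcal ZV:=(\Id-\PP)\big((v\cdot\nabla)y,(b\cdot\nabla)y\big)+\PP(M_yV).
\]
The operator $\mathcal Z$ is built from $\PP$ and smooth multipliers, so it is bounded on all pairs of class $\rC^{m,\alpha}$. Multiply the equation by $\rho$. Using \eqref{comm}, \eqref{prop} and $\|(X-y,Z)\|_m\le C\kappa$, we find
\[
(\partial_t+\TT_{X,Z})(\rho V)=\mathcal Z(\rho V)+H_2,\qquad\|H_2\|_m\le C\|e\|_{m-1}+C\kappa\|e\|_m .
\]
Since $\rho_lp_l=0$, at $t=1$ we have $\rho V=\rho_l\PP p_l-\PP(\rho_lp_l)$. By \eqref{comm}, its norm $\|\cdot\|_m$ is at most $C\|e\|_{m-1}$. Now \eqref{transp} and Gr\"onwall's inequality bound $\|\rho V\|_m$ by the right side of \eqref{local}. For $t\in J_l$ we have $\rho(t)=1$ outside $\Phi_l(O_l)$, hence $1-\chi=(1-\chi)\rho(t)$. This proves \eqref{local}.\qed

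\section{Proof of the relaxation result}\label{sec:relax}
The geometric part of Proposition~\ref{prop:relax} is the following lemma. Its proof is given in Section~\ref{sec:lie}.

\begin{lmm}\label{lem:lie}
Let $\mathfrak L\subset\mathfrak g$ be a subspace that is closed in $\rC^\infty$ and invariant under $(e^{\tau X})_*$ for all $X\in\mathfrak L$ and $\tau\in\R$. If $\mathfrak L$ contains $\mathcal Y_0$ and all fields of $\mathfrak g$ that vanish near $\Sigma$, then $\mathfrak L=\mathfrak g$.
\end{lmm}

\subsection{Proof of Proposition~\ref{prop:relax}}
Equip $\V^m$ with the metric $\|\cdot\|_{m-1}$. For $V,V'\in\V^m$ and $T\ge0$, write $V\reach{T}V'$ if simple controls with durations arbitrarily close to $T$ steer $V$ arbitrarily close to $V'$. The set of such $V'$ is closed. By Lemma~\ref{lem:wp}(b), the relation is transitive, and the times add up.

For $(X,F)\in\mathfrak g\times\V^\infty$, let $\mathcal E^\tau_{X,F}$ be the flow of $\partial_\tau V=\mathcal L_XV+F$. It is an affine map with linear part $(e^{\tau X})_\#$. Define
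\[
\mathfrak A:=\{(X,F):V\reach{0}\mathcal E^\tau_{X,F}V\text{ for all }V\in\V^m\text{ and }\tau\in\R\}.
\]

\step{1}\emph{$\mathfrak A$ is a closed subspace.} It is stable under scalar multiples, and it is closed by Lemma~\ref{lem:wp}(c). Inputs that switch ever faster, at equal intervals, between $(0,2X,2F)$ and $(0,2X',2F')$ converge weakly to $(0,X+X',F+F')$. Transitivity and Lemma~\ref{lem:wp}(c) then show that $\mathfrak A$ is stable under sums.

\step{2}\emph{If $(1,Y,F)$ is the input of a constant simple control, then $(Y,F)\in\mathfrak A$.} Multiply the control by $\pm1/\lambda$ and apply it for the time $\lambda\tau$. This has the same effect as the input $(\lambda,\pm Y,\pm F)$ applied for the time $\tau$. Let $\lambda\to0$ and use Lemma~\ref{lem:wp}(c).

\step{3}\emph{$\{0\}\times\mathcal S\subset\mathfrak A$.} We have
\[
\mathcal E^\tau_{Y,F}\,\mathcal E^{\tau'}_{0,F'}\,\mathcal E^{-\tau}_{Y,F}\,V=V+\tau'(e^{\tau Y})_\#F' .
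\]
By Step 2, the space $\{F':(0,F')\in\mathfrak A\}$ is therefore invariant under $\Phi_\#$ for all $\Phi\in\mathcal G$.

Let $(v,b)\in\mathcal S$. Subtracting a gradient from $v$, we write $v=Pf$ with $f=0$ near $\Sigma$. We can also write $b=\dv A$, with $A$ antisymmetric, $An=0$, and $A=0$ near $\Sigma$. If $d=2$, then $\mathcal Ab$ has this property. If $d=3$, the vector potential of $b$ is curl-free near $\Sigma$ and normal on $\Sigma$. So near $\Sigma$ it equals $\nabla\phi$ with $\phi|_\Sigma=0$, and we subtract $\nabla(\zeta_\delta\phi)$ from it.

Apply Lemma~\ref{lem:ret}(b) to $K=\supp f\cup\supp A$, and take a partition of unity $(\chi_l)$ subordinate to $(O_l)$. Then $(v,b)=\sum_lF_l$ with $F_l:=(P(\chi_lf),\dv(\chi_lA))$. Each $(1,0,(\Phi_l)_\#F_l)$ is the input of a simple control. By Step 2 and the invariance above, $(0,F_l)\in\mathfrak A$.

\step{4}\emph{$\mathfrak g\times\{0\}\subset\mathfrak A$.} The space $\mathfrak L:=\{X:(X,0)\in\mathfrak A\}$ is closed. It has the invariance required in Lemma~\ref{lem:lie}, because $e^{\tau\Phi_*X}=\Phi\,e^{\tau X}\Phi^{-1}$. It contains $\mathcal Y_0$ by Steps 2 and 3, since $(0,\dv(Y\wedge\bar B))\in\mathcal S$.

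Let $X\in\mathfrak g$ vanish near $\Sigma$. Then $(e^{\tau X})_\#V-V$ lies in $\mathcal S$ for $V\in\V^\infty$, and so it lies in the closure of $\mathcal S$ for $V\in\V^m$. Step 3 gives $X\in\mathfrak L$. By Lemma~\ref{lem:lie}, $\mathfrak L=\mathfrak g$.

\step{5}\emph{Conclusion.} We now know that $\mathfrak g\times\mathcal S\subset\mathfrak A$. Let $t_i:=iT/n$. On the first half of $[t_i,t_{i+1}]$ use the input $(2,0,0)$, which amounts to the zero control for the time $T/n$. On the second half use $(0,2X(t_i),2F(t_i))$. These inputs converge weakly to $(1,X,F)$, so their solutions $V_n$ exist for large $n$ and $V_n(T)\to V(T)$. By transitivity, $V(0)\reach{T}V_n(T)$. Hence $V(0)\reach{T}V(T)\reach{0}V(T)+F_*$.\qed

\subsection{Proof of Lemma~\ref{lem:lie}}\label{sec:lie}
We may assume $\Sigma\ne\emptyset$. Differentiating $(e^{\tau X})_*X'$ at $\tau=0$ shows that $\mathfrak L$ is closed under the bracket $[X,X']=(X\cdot\nabla)X'-(X'\cdot\nabla)X$. We shall use twice that, if a polynomial in a real variable takes its values in a linear subspace, then its coefficients lie in that subspace.

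\step{1}\emph{Reduction to Taylor series.} Let $\mathfrak X$ be the space of smooth tangent fields on $\Sigma$. For $X\in\mathfrak g$ let $\sum_jr^j\xi_j(X)$ be the Taylor series of $X^{\rm t}$ at $r=0$. The map $J:X\mapsto(\xi_j(X))_{j\ge0}$ from $\mathfrak g$ to the Fr\'echet space $\prod_j\mathfrak X$ is continuous. It is onto by Borel's theorem and \eqref{cut}.

If $JX=0$, then $X$ is flat on $\Sigma$, and $X-\mathcal C_\delta X\to X$ in $\rC^\infty$ as $\delta\to0$. Thus $\ker J\subset\mathfrak L$, and $J\mathfrak L$ is closed by the open mapping theorem. It suffices to show that $J\mathfrak L$ is dense. This follows once we know that
\[
\mathfrak M_j:=\{\xi_j(X):X\in\mathfrak L,\ \xi_i(X)=0\text{ for }i<j\}
\]
equals $\mathfrak X$ for every $j$.

If $X^{\rm t}=r^i\xi+O(r^{i+1})$, then $X^r=-\frac{r^{i+1}}{i+1}\dv_\Sigma\xi+O(r^{i+2})$. Computing the leading term of a bracket, we find that for $\xi\in\mathfrak M_i$ and $\eta\in\mathfrak M_j$,
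\begin{equation}\label{graded}
[\xi,\eta]-\frac j{i+1}(\dv_\Sigma\xi)\eta+\frac i{j+1}(\dv_\Sigma\eta)\xi\in\mathfrak M_{i+j}.
\end{equation}

\step{2}\emph{Brackets of potential flows.} For $h\in\rC^\infty(\Sigma)$, extended by zero to $\partial\D$, recall $\theta_h$ from \eqref{formal}. Each $\pi_f$ satisfies \eqref{formal} for its own trace, and $Pf=-\nabla\pi_f$ near $\Sigma$. As $J\mathfrak L$ is closed, Lemma~\ref{lem:ret}(a) gives $X_h\in\mathfrak L$ such that $X_h-\nabla\theta_h$ is flat on $\Sigma$.

For $X\in\mathfrak g$ let $\varpi(X):=(\nabla X-(\nabla X)^\top)n\in\mathfrak X$. Then
\[
\xi_0(X_h)=\nabla_\Sigma h,\qquad\varpi(X_h)=0,\qquad\varpi(X)=-\xi_1(X)\ \text{ if }\xi_0(X)=0 .
\]
Let $\mathsf S\xi:=(\xi\cdot\nabla)n$ be the shape operator, and let $H$ be the Hessian of $\theta_h$ on $\Sigma$. By \eqref{formal}, the tangential block of $H$ is $\nabla_\Sigma^2h$, and $Hn=-\mathsf S\nabla_\Sigma h-(\Delta_\Sigma h)n$. For $Z:=[X_h,X_{h'}]$ we have $\xi_0(Z)=[\nabla_\Sigma h,\nabla_\Sigma h']$. The third derivatives cancel in $\varpi(Z)$, which equals $2(H'H-HH')n$. Therefore
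\[
\varpi(Z)=2(\nabla_\Sigma^2h+\Delta_\Sigma h)\,\mathsf S\nabla_\Sigma h'-2(\nabla_\Sigma^2h'+\Delta_\Sigma h')\,\mathsf S\nabla_\Sigma h .
\]
Take $h=\gamma e^{N\phi}$ and $h'=e^{-N\phi}$, with $\gamma,\phi\in\rC^\infty(\Sigma)$ and $N\in\R$. The exponentials cancel, and $(\xi_0(Z),\varpi(Z))$ is a cubic polynomial in $N$. Taking half of its leading coefficient, we find $X\in\mathfrak L$ such that, with $\xi:=\nabla_\Sigma\phi$,
\begin{equation}\label{cubic}
\xi_0(X)=\gamma|\xi|^2\xi,\qquad\varpi(X)=-2\gamma\big((\xi\cdot\mathsf S\xi)\xi+|\xi|^2\mathsf S\xi\big).
\end{equation}
Using a partition of unity and local coordinates as $\phi$, one writes every element of $\mathfrak X$ as a finite sum of fields $\gamma|\xi|^2\xi$. Hence $\mathfrak M_0=\mathfrak X$.

\step{3}\emph{On each component $\Sigma_i$, some element of $\mathfrak M_1$ does not vanish identically.} The operator $\mathsf S$ is definite near a point of $\Sigma_i$ that is farthest from the origin. The function $\phi:=x_1|_\Sigma$ is not constant there. By Sard's theorem there is $s_0\in\Sigma_i$ such that $\mathsf S(s_0)$ is definite and $\phi(s_0)$ is a regular value of $\phi$.

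Choose $\Theta\in\rC^\infty(\R)$ with $\Theta'(\phi(s_0))=1$ and with $\Theta'$ compactly supported in the open set of regular values. Let $X$ be given by \eqref{cubic} with $\gamma:=\Theta'(\phi)/|\xi|^2$. Then $X':=X-X_{\Theta(\phi)}\in\mathfrak L$ has $\xi_0(X')=0$, and
\[
\xi_1(X')\cdot\xi=4\,\xi\cdot\mathsf S\xi\ne0\quad\text{at }s_0 .
\]

\step{4}\emph{If on each component some element of $\mathfrak M_j$ does not vanish identically, then $\mathfrak M_j=\mathfrak X$.} Since $\mathfrak M_0=\mathfrak X$, the flows of $\mathfrak L$ generate a group that acts transitively on each $\Sigma_i$. Push-forward by this group preserves $\mathfrak L$ and orders of vanishing. So for every $s_0\in\Sigma$ there is $\eta\in\mathfrak M_j$ with $\eta(s_0)\neq0$. Choose $\phi$ with $\eta\cdot\nabla_\Sigma\phi=1$ on a neighbourhood $U$ of $s_0$.

By \eqref{graded}, $\mathfrak M_j$ is invariant under $\ell_\xi:=[\xi,\cdot\,]-j\dv_\Sigma\xi$ for every $\xi\in\mathfrak X$. We have
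\begin{align*}
\ell_{e^{N\phi}\eta}\,\eta&=e^{N\phi}\big(\ell_\eta\eta-(1+j)N\eta\big)\quad\text{on }U,\\
\ell_{e^{-N\phi}\xi}(e^{N\phi}\eta')&=\ell_\xi\eta'+N\big((1+j)(\xi\cdot\nabla_\Sigma\phi)\eta'+(\eta'\cdot\nabla_\Sigma\phi)\xi\big)\quad(\eta'\in\mathfrak X).
\end{align*}
Let $\xi$ be supported in $U$. The coefficient of $N^2$ in $\ell_{e^{-N\phi}\xi}\,\ell_{e^{N\phi}\eta}\,\eta$ shows that
\[
\xi+(1+j)(\xi\cdot\nabla_\Sigma\phi)\eta\in\mathfrak M_j .
\]
At each point of $U$ this is a linear function of $\xi$ with determinant $2+j$. So $\mathfrak M_j$ contains all fields supported in $U$, and a partition of unity gives $\mathfrak M_j=\mathfrak X$.

\step{5}\emph{Induction.} By Steps 3 and 4, $\mathfrak M_1=\mathfrak X$. Suppose that $\mathfrak M_j=\mathfrak X$, and let $s_0\in\Sigma$. In \eqref{graded} take $i=1$, a field $\xi$ with $\xi(s_0)=0$ and $\nabla_\Sigma\xi(s_0)=\Id$, and a field $\eta$ with $\eta(s_0)\ne0$. The resulting element of $\mathfrak M_{j+1}$ has the value $-(1+j(d-1)/2)\eta(s_0)\neq0$ at $s_0$. Step 4 gives $\mathfrak M_{j+1}=\mathfrak X$.\qed

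\begin{thebibliography}{99}
\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing, \emph{Comm. Math. Phys.} 265 (2006), 673--697.
\bibitem{BF} C. Bardos and U. Frisch, Finite-time regularity for bounded and unbounded ideal incompressible fluids using H\"older estimates, in \emph{Turbulence and Navier--Stokes equations}, Lecture Notes in Math. 565, Springer, 1976, 1--13.
\bibitem{BP} K. Beauchard and E. Pozzoli, Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms, arXiv:2410.02383.
\bibitem{Coron} J.-M. Coron, On the controllability of 2-D incompressible perfect fluids, \emph{J. Math. Pures Appl.} 75 (1996), 155--188.
\bibitem{CMS} J.-M. Coron, F. Marbach and F. Sueur, Small-time global exact controllability of the Navier--Stokes equation with Navier slip-with-friction boundary conditions, \emph{J. Eur. Math. Soc.} 22 (2020), 1625--1673.
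\bibitem{CDK} G. Csat\'o, B. Dacorogna and O. Kneuss, \emph{The pullback equation for differential forms}, Birkh\"auser, 2012.
\bibitem{Glass00} O. Glass, Exact boundary controllability of 3-D Euler equation, \emph{ESAIM Control Optim. Calc. Var.} 5 (2000), 1--44.
\bibitem{Glass01} O. Glass, An addendum to a J.~M. Coron theorem concerning the controllability of the Euler system for 2D incompressible inviscid fluids, \emph{J. Math. Pures Appl.} 80 (2001), 845--877.
\bibitem{KMP} B. Kazandjian, O. Mohsen and E. Pozzoli, The Lie algebra generated by gradient vector fields, arXiv:2607.26890.
\bibitem{KNV} I. Kukavica, M. Novack and V. Vicol, Exact boundary controllability for the ideal magneto-hydrodynamic equations, \emph{J. Differential Equations} 318 (2022), 94--112; arXiv:2108.12089.
\bibitem{KO} I. Kukavica and W.~S. O\.za\'nski, Exact boundary controllability of the 3D incompressible ideal MHD system, arXiv:2410.02588.
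\bibitem{Rissel} M. Rissel, Exact controllability of incompressible ideal magnetohydrodynamics in two dimensions, \emph{Pure Appl. Anal.} 7 (2025), 661--700; arXiv:2306.03712.
\bibitem{RW} M. Rissel and Y.-G. Wang, Global exact controllability of ideal incompressible magnetohydrodynamic flows through a planar duct, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), Paper No. 103.
\bibitem{Secchi} P. Secchi, On the equations of ideal incompressible magneto-hydrodynamics, \emph{Rend. Sem. Mat. Univ. Padova} 90 (1993), 103--119.
\bibitem{Seeley} R.~T. Seeley, Extension of $C^\infty$ functions defined in a half space, \emph{Proc. Amer. Math. Soc.} 15 (1964), 625--626.
\end{thebibliography}
\end{document}
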